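\documentclass[12pt,reqno]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\e{\varepsilon}
\def\l{\lambda}
\def\vc{{\rm vc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Entropy and the Combinatorial Dimension\\ of Sets of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a noncommutative form of the Mendelson--Vershynin entropy
theorem. The covering numbers of a convex set of Hermitian contractions
of $\C^n$ in the normalized trace norm are at most exponential in $nk$.
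Here $k$ is the largest dimension of a subspace on which the
compressions of the set fill an operator norm ball of a given radius.

The method also yields Elton's Theorem for the trace class, with optimal
asymptotics. Suppose a norm is dominated by the trace norm and is, on
average, a fraction $\delta$ of it. Then it is at least $c\delta$ times
the trace norm on all matrices supported by a random subspace of
dimension $c\delta n$. In the commutative theorem the optimal size is
$\delta^2n$.
\end{abstract}

\section{Introduction}

Linear dimension gives the first bound on entropy. If $K$ is a set of
Hermitian $n\times n$ matrices of operator norm at most $1$, and its span
has dimension $d$, then a comparison of volumes covers $K$ by $(3/t)^d$
balls of radius $t<1$. For diagonal matrices, that is, for functions on
$n$ points, much more is true. Mendelson and Vershynin \cite{MV} proved
that if the error is measured in $L_p(\mu)$, $p<\infty$, then $d$ can be
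replaced by a constant multiple of the shattering dimension at the scale
$ct$. For a convex set, this is the largest number of coordinates on
which its projection contains a cube of side $ct$. In this paper we ask
what structure is forced by large entropy when the matrices do not
commute.

All the objects involved have natural counterparts. Let $\HH_n$ be the
real space of Hermitian $n\times n$ matrices. Denote by $\|\cdot\|_1$,
$\|\cdot\|_2$, $\|\cdot\|_\infty$ the trace, Hilbert--Schmidt and
operator norms, and by $B_1,B_2,B_\infty$ their unit balls in the
Hermitian matrices of the relevant size. A probability measure becomes a
density matrix $\rho\ge0$, $\tr\rho=1$, with the seminorm
$\|A\|_{L_1(\rho)}=\|\rho^{1/2}A\rho^{1/2}\|_1$. We write
$N(K,t,L_1(\rho))$ for the least number of its balls of radius $t$ that
cover $K$. A set of coordinates becomes a subspace $E\subset\C^n$, and
the coordinate projection becomes the compression
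$K_E=\{V^*AV:A\in K\}$, where $V$ is an isometry of $\C^k$ onto $E$.
Finally, the cube becomes an order interval.

We say that $E$ is {\em $t$-shattered} by a convex set $K\subset\HH_n$
if, for some level $H\in\HH_k$,
$$
K_E\supset\{X\in\HH_k:\ H\le X\le H+tI\}.
$$
Equivalently, $K_E$ contains a translate of $\frac t2B_\infty$. Let
$\vc(K,t)$ be the largest dimension of a $t$-shattered subspace. Below,
$C$ and $c$ are positive absolute constants whose values may change, and
random subspaces are uniformly distributed on the Grassmannian.

\begin{theorem}\label{main}
Let $K\subset B_\infty$ be a compact convex subset of $\HH_n$. Then for
every density matrix $\rho$,
\begin{equation}\label{entropy}
N(K,t,L_1(\rho))\le\Big(\frac2t\Big)^{Cn\cdot\vc(K,\,ct)},
\qquad 0<t<1.
\end{equation}
Moreover, if $\rho=I/n$ and $N(K,t,L_1(\rho))>(2/t)^{Cnk}$ for an
integer $k\ge1$, then a random $k$-dimensional subspace is
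$ct$-shattered by $K$ with probability at least $3/4$.
\end{theorem}

The exponent in \eqref{entropy}, including the factor $n$, is optimal up
to a constant. The conclusion is not supplied by the commutative
theorem, which produces a cube in one orthonormal basis. An order
interval contains a cube in every orthonormal basis of $E$, all with the
same center.

The commutative theory has been refined in many ways since \cite{MV}.
Rudelson and Vershynin \cite{RV} removed the logarithmic factor under a
regularity assumption, and the optimal scale is the subject of recent
work such as \cite{AHMW}. For matrices, the closest results we know are
algebraic. Weaver \cite{W} asked how large an operator system, which is
a linear space of matrices, must be in order to have a compression equal
to all $k\times k$ matrices. He proved that dimension $Ck^8n$ suffices.
Sahmoud \cite{Sa} recently found the exact threshold, which is of order
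$kn$ for $k\ge3$. These statements involve neither norms nor scales.
Random compressions of a single matrix are studied in \cite{MM}. We have
not found the metric question in the literature.

The main application of the entropy theorem in \cite{MV} is the optimal
form of a theorem of Elton \cite{E}, previously improved by Pajor
\cite{Pa} and Talagrand \cite{T1}. It concerns a norm on $\R^n$ that is
dominated by the $\ell_1$ norm and has Gaussian average at least
$\delta n$. Such a norm is at least $c\delta$ times the $\ell_1$ norm on
some set of $c\delta^2n$ coordinates. Our second result is the
corresponding statement for the trace class. Let $Y$ be the standard
Gaussian vector of $(\HH_n,\|\cdot\|_2)$, so that $\E\|Y\|_1$ is of
order $n^{3/2}$. A matrix $X\in\HH_n$ is {\em supported} by $E$ if its
range lies in $E$.

\begin{theorem}\label{elton}
Let $\|\cdot\|$ be a seminorm on $\HH_n$ such that $\|X\|\le\|X\|_1$ for
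all $X$ and $\E\|Y\|\ge\delta n^{3/2}$. Let $1\le k\le c\delta n$. Then
with probability at least $3/4$, a random $k$-dimensional subspace $E$
satisfies
$$
\|X\|\ge c\delta\|X\|_1\quad\text{for all $X\in\HH_n$ supported by $E$.}
$$
\end{theorem}

Both the dimension $\delta n$ and the constant $\delta$ are optimal,
even if $E$ may be chosen freely. There are two differences from the
commutative case. The proportion is $\delta$ rather than $\delta^2$.
Also, a random subspace works, while a random set of coordinates does
not, since the norm may be tiny on half of the basis vectors.

Both theorems rest on the following concentration principle. For a
function $f$ on $\HH_n$, let $\bar f(X)=\E f(WXW^*)$, where $W$ is a
Haar unitary matrix. Thus $\bar f$ depends only on the eigenvalues.

\begin{theorem}\label{spectral}
Let $f:\HH_n\to\R$ be $1$-Lipschitz in the trace norm. Let $0<\e<1$ and
$1\le k\le c\e^2n/\log(2/\e)$. Then with probability at least
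$1-e^{-c\e^2n}$, a random $k$-dimensional subspace $E$ satisfies
$$
|f(X)-\bar f(X)|\le\e\quad\text{for all $X\in B_1$ supported by $E$.}
$$
\end{theorem}

For rank one projections $X$ this is Milman's theorem on Lipschitz
functions on the sphere \cite{MS}. For general $X$, the classical
argument on Stiefel manifolds \cite{GM, MS} gives only $k$ of order
$\sqrt n$. It sets a net of $e^{Ck^2}$ points against a deviation
probability which is no better than $e^{-c\e^2n}$ when $X$ has a large
eigenvalue.

Section \ref{s:proof} contains the proofs of Theorems \ref{spectral} and
\ref{main}. Section \ref{s:appl} contains the proof of Theorem
\ref{elton} and two of its consequences. We close the introduction with
an outline of the proof of Theorem \ref{main}.

The first step is Theorem \ref{spectral}. We expose the eigenvectors of
$X$ one at a time, starting with the largest eigenvalue. We approximate
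them by a net that forms a tree, with only $e^{Crk}$ nodes at depth $r$.
The first $r$ steps of the resulting martingale see only the first $r$
levels of the tree, and they deviate with probability $e^{-crn}$.

The second step is a criterion for shattering. Compress $K$ by two
Gaussian $n\times m$ matrices, where $m$ is a large multiple of $k$.
Suppose that a bounded part of the resulting set of $m\times m$ matrices
has nearly the largest possible mean width. Then a volume argument and
Theorem \ref{spectral} produce a shattered subspace of dimension $k$.

If the criterion fails, the compressed set is thin in the direction of a
matrix close to a unitary one. Up to a small error there are only
$(C/t)^{2m^2}$ such directions. Hence one fixed Gaussian chaos indexed
by $K-K$ has a small supremum with probability at least $(ct)^{2m^2}$.
The last step converts this small ball estimate into an entropy bound.

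\section{The Proof of Theorem \ref{main}}\label{s:proof}

We regard $\C^{n\times m}$ as a real Euclidean space with
$\ip AX={\rm Re}\tr(A^*X)$. A {\em Gaussian matrix} is its standard
Gaussian vector, so each entry has second moment $2$. The singular
values of $X$ are $s_1(X)\ge s_2(X)\ge\dots$, continued by zeros. For a
set $T$ in a Euclidean space, $h_T(y)=\sup_{x\in T}\ip xy$ is its
support function, and $w(T)=\E h_T(g)$ with $g$ standard Gaussian. The
least number of translates of $T'$ that cover $T$ is $N(T,T')$. A set is
{\em $r$-separated} if its mutual distances exceed $r$.

We use the following standard facts, see \cite{LT, V, An}.
\begin{itemize}
\item {\em Concentration.} If $F$ is $L$-Lipschitz, then $F(g)$ has
variance at most $L^2$, and each tail of $F(g)-\E F(g)$ beyond $u$ has
probability at most $e^{-u^2/2L^2}$. For $M$ such functions,
$\E\max_iF_i(g)\le\max_i\E F_i(g)+CL\sqrt{\log M}$.
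\item {\em Sudakov's inequality.} If $T$ is $r$-separated, then
$w(T)\ge cr\sqrt{\log|T|}$.
\item {\em Chevet's inequality.} For a Gaussian $n\times m$ matrix $G$,
$\E\|AG\|_\infty\le C(\|A\|_2+\sqrt m\|A\|_\infty)$.
\item {\em Anderson's inequality.} Decreasing the covariance of a
centered Gaussian vector does not decrease the probability that it lies
in a given symmetric convex set.
\end{itemize}

We also need an elementary covering estimate. For $X\in\HH_n$ put
$$
\Psi(X)=\log\det(I+X^2).
$$

\begin{lemma}\label{cover}
For $r\ge1$ we have $N(\{X\in\HH_n:\Psi(X)\le r\},2B_\infty)\le e^{Cnr}$.
In particular, $N(\sqrt nB_2,B_\infty)\le e^{Cn^2}$.
\end{lemma}

\begin{proof}
Write $X=X_0+X_1+\dots$, where $X_0$ carries the eigenvalues of modulus
at most $1$, and $X_i$ carries those of modulus in $(2^{i-1},2^i]$. Let
$q_i$ be the rank of $X_i$. Since $1+4^{i-1}\ge2^i$, we have
$\sum_{i\ge1}iq_i\le2r$. There are at most $4^r$ such sequences
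$(q_i)_{i\ge1}$.

A contraction of rank $q$ is a product of an $n\times q$ and a
$q\times n$ contraction. By the volume bound, the Hermitian ones have an
$\e$-net of cardinality $(C/\e)^{4nq}$ in the operator norm. Thus $X_i$
can be approximated within $2^{-i}$ from a set of $e^{Cniq_i}$ matrices.
We approximate $X_0$ by zero, and the total error is at most $2$. The
second claim follows because $\Psi\le4n$ on $2\sqrt nB_2$.
\end{proof}

\subsection*{Constructing a tree of bases}

\begin{lemma}\label{tree}
Let $0<\e<1$. There is a set $\mathcal T$ of ordered orthonormal bases
of $\C^k$ with the following properties.
\begin{itemize}
\item[(i)] For every orthonormal basis $(\theta_j)$ there is
$(u_j)\in\mathcal T$ with $|u_j-\theta_j|\le\e$ for all $j$.
\item[(ii)] For each $r\le k$, the bases in $\mathcal T$ have at most
$(C/\e)^{4rk}$ distinct initial segments $(u_1,\dots,u_r)$.
\end{itemize}
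\end{lemma}

\begin{proof}
Let $\eta=\e^2/4$, and let $O$ be the unitary matrix with columns
$\theta_j$. Round the real and imaginary parts of its entries,
independently and without bias, to neighboring multiples of
$c\eta/\sqrt k$. A $k\times k$ matrix with independent centered entries
bounded by $1$ has expected norm at most $C\sqrt k$, see \cite{V}. So,
for small $c$, some rounding $M$ satisfies $\|M-O\|_\infty\le\eta$. Its
columns $m_j$ are grid points of norm at most $2$, and there are at most
$(C/\eta)^{2k}$ such points.

Let $(u_j)$ be the Gram--Schmidt orthonormalization of $(m_j)$, and let
$\mathcal T$ consist of all bases obtained in this way. Since
$m_1,\dots,m_r$ determine $u_1,\dots,u_r$, property (ii) holds. The
number $\ip{u_j}{m_j}$ is the distance from $m_j$ to the span of the
preceding columns, so it is at least $s_k(M)\ge1-\eta$. Hence
$\ip{u_j}{\theta_j}\ge1-2\eta$ and $|u_j-\theta_j|^2\le4\eta$.
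\end{proof}

We combine this tree with the martingale method of Maurey and
Schechtman, see \cite{MS}.

\begin{proof}[Proof of Theorem \ref{spectral}]
Let $\Lambda$ be the set of $\l\in\R^k$ with
$|\l_1|\ge\dots\ge|\l_k|$ and $\sum|\l_j|\le1$. Fix $\l\in\Lambda$. Let
$v_1,\dots,v_k$ be a uniformly distributed orthonormal system in $\C^n$,
and put
$$
X=\sum_j\l_jv_jv_j^*,\qquad F_j=\E\big(f(X)\mid v_1,\dots,v_j\big).
$$
Then $F_k=f(X)$ and $F_0=\bar f(X)$.

We claim that $F_j$ is $4|\l_j|$-Lipschitz in $v_j$. Fix
$v_1,\dots,v_{j-1}$, and let $v,v'$ be unit vectors orthogonal to them.
Take a complex plane that contains $v,v'$ and is orthogonal to
$v_1,\dots,v_{j-1}$. Let $R$ act on this plane as the element of $SU(2)$
with $Rv=v'$, and as the identity on its complement. On the plane, $R-I$
is a multiple of a unitary operator, so $\|R-I\|_1=2|v-v'|$. The map $R$
takes the conditional law of $(v_j,\dots,v_k)$ given $v_j=v$ to the one
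given $v_j=v'$. For $Z=\sum_{i\ge j}\l_iv_iv_i^*$ we have
$$
\|RZR^*-Z\|_1\le2\|R-I\|_1\|Z\|_\infty=4|\l_j|\,|v-v'|,
$$
and the claim follows.

Write $F_j-F_{j-1}=|\l_j|\xi_j$, with $\xi_j=0$ if $\l_j=0$. Given the
preceding vectors, $v_j$ is uniform on a sphere of dimension at least
$n$. By concentration on the sphere \cite{MS},
$\E(e^{s\xi_j}\mid v_1,\dots,v_{j-1})\le e^{Cs^2/n}$ for all real $s$.
Therefore
\begin{equation}\label{partial}
\P\{|\xi_1+\dots+\xi_r|>\e r\}\le2e^{-c_0\e^2nr},\qquad 1\le r\le k,
\end{equation}
with an absolute constant $c_0>0$. For a given $\l$, the event in
\eqref{partial} depends only on $v_1,\dots,v_r$.

Let $E$ be the range of a random isometry $V:\C^k\to\C^n$. Take an
$\e$-net $\Lambda'\subset\Lambda$ in the $\ell_1$ norm with at most
$(3/\e)^k$ points. Apply \eqref{partial} to all $\l\in\Lambda'$, all
$r$, and all systems $v_j=Vu_j$ with $(u_j)\in\mathcal T$. By Lemma
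\ref{tree}(ii) and the assumption on $k$, the probability that any of
these events occurs is at most
$$
\sum_{r\ge1}(3/\e)^k(C/\e)^{4rk}\cdot2e^{-c_0\e^2nr}\le e^{-c\e^2n}.
$$
If none occurs, summation by parts with $\l_{k+1}=0$ gives
$$
|f(X)-\bar f(X)|
=\Big|\sum_r(|\l_r|-|\l_{r+1}|)(\xi_1+\dots+\xi_r)\Big|
\le\e\sum_j|\l_j|\le\e
$$
for all the corresponding matrices $X$. By Lemma \ref{tree}(i), every
matrix in $B_1$ supported by $E$ lies within $3\e$ of one of them in the
trace norm. Both $f$ and $\bar f$ are $1$-Lipschitz, so we obtain the
conclusion with $7\e$ in place of $\e$. This suffices.
\end{proof}

\subsection*{Finding shattered subspaces}

The next proposition assumes neither that $K$ is symmetric nor that it
consists of contractions.

\begin{proposition}\label{proportional}
For every $\alpha>0$ there is $c(\alpha)>0$ with the following property.
Let $K\subset\HH_n$ be compact and convex. Suppose that
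$P(K-K)\supset P(B_\infty)$ for some linear map $P$ on $\HH_n$ of rank
at least $\alpha n^2$. Then for $1\le k\le c(\alpha)n$, a random
$k$-dimensional subspace is $c(\alpha)$-shattered by $K$ with
probability at least $0.99$.
\end{proposition}

\begin{proof}
Since $n\ge1/c(\alpha)$, we may assume that $n$ is large in terms of
$\alpha$. The hypothesis depends only on the kernel of $P$, so let $P$
be an orthogonal projection. Denote its rank by $\ell$, put $D=n^2$, and
write $|\cdot|$ for the volume of a convex body in its own dimension.

We first find a bounded part of $K$ with large width. We use two
inequalities of Rogers and Shephard, see \cite{RS} and \cite{Pi}, Lemma
8.8. Every convex body $M\subset\R^D$ satisfies $|M-M|\le4^D|M|$, and
every symmetric one satisfies
$$
|M|\le|PM|\,|M\cap\ker P|\le2^D|M|.
$$
For $0<s\le1$ let $M_s=K-K+2sB_\infty$, the difference body of
$K+sB_\infty$. Then $PM_1\subset3PM_s$ by the hypothesis, and
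$M_1\subset s^{-1}M_s$. Hence
$$
|K+B_\infty|\le|M_1|\le3^\ell s^{\ell-D}2^D|M_s|
\le24^Ds^{\ell-D}|K+sB_\infty|.
$$
Let $\mathcal N$ be a maximal subset of $K$ that is $2$-separated in the
operator norm. Then $|\mathcal N|\,|B_\infty|\le|K+B_\infty|$, while
$|K+sB_\infty|\le N(K,sB_\infty)(2s)^D|B_\infty|$. It follows that
$|\mathcal N|\le48^Ds^\ell N(K,sB_\infty)$. So for some
$A_0\in\mathcal N$, the set $K_0=(K-A_0)\cap2B_\infty$ satisfies
$$
N(K_0,sB_\infty)\ge(48s^\alpha)^{-D}.
$$
By Lemma \ref{cover}, a small enough $s=s(\alpha)$ gives
$N(K_0,s\sqrt nB_2)\ge e^{n^2}$. Sudakov's inequality yields
$w(K_0)\ge2\beta n^{3/2}$ for some $\beta=\beta(\alpha)\in(0,1)$.

The function $f=h_{K_0}$ is $2$-Lipschitz in the trace norm. On diagonal
matrices, $\bar f$ is therefore the support function of a permutation
invariant compact convex set $Q\subset[-2,2]^n$. Let $Y_0$ be the
traceless part of $Y$, and let $y$ be the vector of its eigenvalues.
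Since $\E\|Y-Y_0\|_1\le\sqrt n$,
$$
\E h_Q(y)=\E f(Y_0)\ge\beta n^{3/2}.
$$
Also $\sum y_i=0$ and $\E|y|\le n$. Thus some $a\in Q$ satisfies
$\sum(a_i-\bar a)^2\ge\beta^2n$, where $\bar a$ is the mean of its
coordinates.

As $|a_i-\bar a|\le4$, the positive parts of the numbers $a_i-\bar a$
sum to at least $\beta^2n/8$, and so do the negative parts. Hence at
least $\beta^2n/64$ coordinates are at least $\bar a+\beta^2/16$, and at
least $\beta^2n/64$ are at most $\bar a-\beta^2/16$. Permuting the
coordinates of $a$, we obtain
$$
\bar f(X)\ge\bar a\tr X+\frac{\beta^2}{16}\|X\|_1
\quad\text{whenever ${\rm rank}\,X\le\beta^2n/64$.}
$$
Apply Theorem \ref{spectral} to $f/2$ with $\e=\beta^2/64$. By
homogeneity, with probability at least $0.99$ we have
$f(X)\ge\bar a\tr X+\frac{\beta^2}{32}\|X\|_1$ for all $X$ supported by
$E$. This inequality between support functions says that
$(K_0)_E\supset\bar aI+\frac{\beta^2}{32}B_\infty$.
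\end{proof}

We will verify the hypothesis of Proposition \ref{proportional} on an
off-diagonal block of a compression.

\begin{definition}
For a symmetric compact convex set $L\subset\C^{m\times m}$ and $\l>0$,
put $L^\l=\{Z\in L:\|Z\|_2\le\l\sqrt m\}$. We call $L$
{\em $(\e,\l)$-thick} if $\E h_{L^\l}(O)\ge\e\l m$, where $O$ is a Haar
unitary matrix.
\end{definition}

\begin{corollary}\label{criterion}
For every $\e>0$ there is $c'(\e)>0$ with the following property. Let
$K\subset\HH_n$ be compact and convex. Let $U=(U_1\ U_2)$, where
$U_1,U_2\in\C^{n\times m}$, and let $\|U\|_\infty\le b$. Suppose that
$L=U_1^*(K-K)U_2$ is $(\e,\l)$-thick. Let $F$ be a random
$k$-dimensional subspace of $\C^{2m}$, where $1\le k\le c'(\e)m$. Then
with probability at least $0.99$, the subspace $UF$ has dimension $k$
and is $c'(\e)\l b^{-2}$-shattered by $K$.
\end{corollary}

\begin{proof}
In the polar decomposition $O|\Gamma|$ of a Gaussian $m\times m$ matrix
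$\Gamma$, the factor $O$ is Haar and independent of $|\Gamma|$, and
$\E|\Gamma|=\theta I$ with $\theta\ge c\sqrt m$. By Jensen's inequality,
$w(L^\l)\ge c\e\l m^{3/2}$.

Recall the Dvoretzky--Milman theorem \cite{MS}. If a symmetric convex
set $T\subset\R^D$ lies in the Euclidean ball of radius $r$, then its
image under some orthogonal projection of rank at least $c(w(T)/r)^2$
contains the ball of radius $cw(T)/\sqrt D$ in the range. So there is a
projection $P$ of rank at least $c\e^2m^2$ such that $PL$ contains the
ball of radius $c\e\l\sqrt m$ in the range of $P$.

Let $\pi$ send a matrix in $\HH_{2m}$ to its upper right $m\times m$
block. This map is onto, $\|\pi X\|_2\le\sqrt m\|X\|_\infty$, and
$\pi(U^*(K-K)U)=L$. Thus Proposition \ref{proportional} applies to the
set $(c\e\l)^{-1}U^*KU$ and the map $P\pi$. Let $V$ be an isometry onto
$F$. With probability at least $0.99$, the set $(UV)^*K(UV)$ contains a
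translate of $c'(\e)\l B_\infty$.

This forces $UV$ to be injective. Write $UV=V'R$, where $V'$ is an
isometry onto $UF$ and $0<R\le bI$. Then $V'^*KV'$ contains a translate
of $c'(\e)\l R^{-1}B_\infty R^{-1}$, and
$R^{-1}B_\infty R^{-1}\supset b^{-2}B_\infty$.
\end{proof}

\subsection*{Converting small balls into entropy}

The link between Gaussian small ball probabilities and entropy goes back
to Kuelbs and Li \cite{KL}. We need it in the following form, which is
assembled from known theorems.

\begin{lemma}\label{partitions}
Let $T$ be a symmetric compact convex set in a Euclidean space. Suppose
that $\P\{h_T(g)\le a\}\ge e^{-D}$ for some $a>0$ and $D\ge1$. Then $T$
has partitions $\mathcal A_0,\mathcal A_1,\dots$, each refining the
previous one, such that
$$
\log|\mathcal A_j|\le C2^jD\quad\text{and}\quad
\sup_{x\in T}\sum_{j\ge0}\sqrt{2^jD}\,\diam\mathcal A_j(x)\le Ca.
$$
Here $\mathcal A_j(x)$ is the cell containing $x$.
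\end{lemma}

\begin{proof}
We work in the span of $T$, with unit ball $B$ and standard Gaussian
measure $\gamma$. Let $T^\circ=\{h_T\le1\}$. By symmetry,
$$
\gamma(y+aT^\circ)\ge e^{-|y|^2/2}\gamma(aT^\circ)\ge e^{-3D/2}
\quad\text{for $|y|\le\sqrt D$.}
$$
A maximal disjoint family of such translates shows that
$N(\sqrt DB,2aT^\circ)\le e^{3D/2}$. The duality theorem of Artstein,
Milman and Szarek \cite{AMS} states that $N(T,CsB)\le N(B,sT^\circ)^C$
for all $s>0$. So $T$ splits into at most $e^{CD}$ pieces of diameter at
most $r=Ca/\sqrt D$.

Each piece lies in a translate of $T'=2T\cap rB$. The function $h_{T'}$
is $r$-Lipschitz, and it is at most $2a$ with probability at least
$e^{-D}$. By concentration, $w(T')\le2a+r\sqrt{2D}\le Ca$. Talagrand's
majorizing measure theorem \cite{T3} now gives, for each piece, refining
partitions $\mathcal B_l$ with
$$
|\mathcal B_l|\le2^{2^l}\quad\text{and}\quad
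\sup_x\sum_{l\ge0}2^{l/2}\diam\mathcal B_l(x)\le Cw(T').
$$
Choose $l_0$ with $D\le2^{l_0}<2D$, and let $\mathcal A_j$ be the union
of the partitions $\mathcal B_{l_0+j}$ over all pieces.
\end{proof}

The next result is a minoration of Sudakov type for Gaussian chaos.
Minorations of the expected supremum, and the device of conditioning on
one of the two Gaussian factors, appear in the work of Talagrand
\cite{T2, T3}; see \cite{BMM} for the operator norm. Here we use the
trace norm, and the supremum is assumed to be small only on an event of
exponentially small probability.

\begin{proposition}\label{chaos}
Let $K\subset\HH_n$ be symmetric, compact and convex. Let $G,G'$ be
independent Gaussian $n\times m$ matrices, where $m\le n$. Suppose that
$$
\P\Big\{\sup_{A\in K}\ip{AG}{G'}\le Sm\Big\}\ge e^{-md}
$$
for some $S>0$ and some integer $d\ge m$. Then $N(K,CSB_1)\le e^{Cnd}$.
\end{proposition}

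\begin{proof}
We choose a large absolute integer $C_1$ and then a large absolute
constant $C_2$. Let $\PP\subset K$ be $C_2S$-separated in the trace
norm. It suffices to prove that $|\PP|\le e^{Cnd}$. Put $r_j=C_12^jd$
for $j\ge0$.

For $X\in\HH_n$ and $\sigma>0$ we have
$\E\exp(-\|XG\|_2^2/2\sigma^2)=e^{-m\Psi(X/\sigma)}$. By Markov's
inequality,
$$
m\Psi(X/\sigma)\le\frac{\|XG\|_2^2}{2\sigma^2}+\frac{mr_j}2
$$
with probability at least $1-e^{-mr_j/2}$. Take $\sigma=S/d$, and also
$\sigma=s_{r_j}(X)$ if this number is positive. In the second case
$\Psi(X/\sigma)\ge r_j\log2$. Thus with probability at least
$1-2e^{-mr_j/2}$,
\begin{equation}\label{regular}
\Psi\Big(\frac dSX\Big)\le\frac{d^2\|XG\|_2^2}{2mS^2}+\frac{r_j}2
\quad\text{and}\quad
s_{r_j}(X)\le\frac{2\|XG\|_2}{\sqrt{mr_j}}.
\end{equation}
Call a pair $(A,A')\in\PP^2$ {\em $j$-regular} if $X=A-A'$ satisfies
\eqref{regular}. By Markov's inequality, the proportion of pairs that
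are not $j$-regular exceeds $e^{-mr_j/4}$ with probability at most
$2e^{-mr_j/4}$. For large $C_1$, these probabilities sum to less than
$e^{-2md}$.

By the hypothesis and Fubini's theorem, the set of $G$ for which
$$
\P_{G'}\{h_{KG}(G')\le Sm\}\ge e^{-2md}
$$
has probability at least $e^{-2md}$. So we can fix $G$ in this set such
that, for every $j$, the proportion of pairs that are not $j$-regular is
at most $e^{-mr_j/4}$.

Apply Lemma \ref{partitions} to $T=KG$, with $a=Sm$ and $D=2md$. Through
the map $A\mapsto AG$, the partition $\mathcal A_j$ divides $\PP$ into
at most $\exp(C2^jmd)$ sets, which we call {\em $j$-cells}. The numbers
$\Delta_j(A)=\diam\mathcal A_j(AG)$ satisfy
\begin{equation}\label{diameters}
\sum_{j\ge0}\sqrt{2^jd/m}\;\Delta_j(A)\le CS.
\end{equation}

Call $A\in\PP$ {\em good} if, for every $j$, it forms a $j$-regular pair
with more than half of the points of its $j$-cell. The $j$-cells with
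fewer than $e^{-mr_j/8}|\PP|$ points account for a proportion at most
$\exp(C2^jmd-mr_j/8)$ of $\PP$. A point in any other cell that violates
the condition for $j$ has at least $\frac12e^{-mr_j/8}|\PP|$ irregular
partners. Such points therefore form a proportion at most
$2e^{-mr_j/8}$. Summing over $j$, we see that at least half of the
points are good if $C_1$ is large. We now fix $C_1$.

Let $J$ be the least $j\ge0$ with $r_j>n$. Then
$2^Jmd\le\max(md,2mn)\le2nd$. So some $J$-cell contains a set $\PP'$ of
good points with $|\PP'|\ge e^{-Cnd}|\PP|$. Let $A,A'\in\PP'$ and
$j\le J$. These two points lie in the same $j$-cell, so they have a
common $j$-regular partner $A''$ in it. By \eqref{regular},
$$
s_{2r_j}(A-A')\le s_{r_j}(A-A'')+s_{r_j}(A'-A'')
\le\frac{4\Delta_j(A)}{\sqrt{mr_j}}.
$$
Group the singular values with indices in $(2r_j,2r_{j+1}]$ and use
\eqref{diameters}. This gives
\begin{align}
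\|A-A'\|_1
&\le2r_0\|A-A'\|_\infty+8\sum_{j<J}\sqrt{r_j/m}\,\Delta_j(A)\nonumber\\
&\le Cd\,\|A-A'\|_\infty+CS.\label{tail}
\end{align}

It remains to control the operator norm. By averaging, some point $A_0$
of the $0$-cell containing $\PP'$ forms a $0$-regular pair with at least
half of the points $A\in\PP'$. For these points, \eqref{diameters} gives
$\|(A-A_0)G\|_2\le CS\sqrt{m/d}$, and then \eqref{regular} gives
$\Psi(\frac dS(A-A_0))\le Cd$. By Lemma \ref{cover}, they are covered by
$e^{Cnd}$ translates of $\frac{2S}dB_\infty$. By \eqref{tail}, two of
them in the same translate are within $CS$ in the trace norm. For large
$C_2$ each translate thus contains at most one of them, and
$|\PP|\le e^{Cnd}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $k\ge1$ be an integer, and assume that
\begin{equation}\label{large}
N(K,t,L_1(\rho))>(2/t)^{C_0nk}.
\end{equation}
The absolute constant $C_0$ will be chosen last. Let $m$ be the least
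even integer with $k\le c'(1/4)\,m$, so that $m\le Ck$. Since
$\|\cdot\|_{L_1(\rho)}\le\|\cdot\|_\infty$, the left side of
\eqref{large} is at most $(3/t)^{n^2}$. Hence $2m\le n$ if $C_0$ is
large.

We first discard the large eigenvalues of $\rho$. Let $q$ be its
spectral projection for the interval $[0,1/m]$, and put
$$
\rho_0=q\rho,\qquad K'=\rho_0^{1/2}(K-K)\rho_0^{1/2}.
$$
We have
$\rho^{1/2}A\rho^{1/2}=\rho_0^{1/2}A\rho_0^{1/2}+\rho^{1/2}(A-qAq)\rho^{1/2}$.
The rank of $I-q$ is less than $m$. So the matrices $A-qAq$ lie in a
space of dimension at most $2nm$, and for $A\in K$ their operator norms
are at most $2$. Covering the two summands separately, we obtain
\begin{equation}\label{reduction}
N(K,t,L_1(\rho))\le(C/t)^{2nm}\,N(K',\tfrac t4B_1).
\end{equation}

Let $G_1,G_2$ be independent Gaussian $n\times m$ matrices. Put
$U_i=\rho_0^{1/2}G_i$ and $U=(U_1\ U_2)$. By Chevet's inequality there
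is an absolute constant $b\ge1$ such that $\|U\|_\infty\le b$ with
probability at least $0.99$. Let $\l=c_1t$, with a small absolute
constant $c_1$. We claim that
$$
L=U_1^*(K-K)U_2=G_1^*K'G_2
$$
is $(1/4,\l)$-thick with probability at least $0.9$.

Suppose not. Then with probability at least $0.09$ we have
$\|U\|_\infty\le b$ and $h_{L^\l}(O)<\l m/4$ for some unitary $O$. The
support function of an intersection is the infimal convolution of the
support functions. So on this event some $X\in\C^{m\times m}$ satisfies
$$
h_L(X)+\l\sqrt m\,\|O-X\|_2<\l m/4.
$$
In particular $\sum_{i\le m}(s_i(X)-1)^2\le\|O-X\|_2^2\le m/16$. Thus
$X$ belongs to
$$
\mathcal X=\{X\in\C^{m\times m}:\ \|X\|_2\le2\sqrt m,\ s_{m/2}(X)\ge1/2\}.
$$
The set $\mathcal X$ contains a $\l\sqrt m$-net of cardinality at most
$(5/\l)^{2m^2}$ in the Hilbert--Schmidt norm. On our event, $h_L$ is
$2b^2\sqrt m$-Lipschitz in this norm. Hence there is a {\em nonrandom}
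$X\in\mathcal X$ such that
$$
\P\{h_L(X)\le3b^2\l m\}\ge0.09\,(\l/5)^{2m^2}.
$$

Now $h_L(X)=\sup_{A\in K'}\ip{AG_2}{G_1X}$. By unitary invariance we may
assume that $X$ is diagonal, with entries $s_1(X),\dots,s_m(X)$.
Conditionally on $G_2$, Anderson's inequality lets us replace the first
$m/2$ of these entries by $1/2$ and the others by $0$. Let $G$ and $G'$
consist of the first $m/2$ columns of $G_2$ and $G_1$. Then
$$
\P\Big\{\sup_{A\in K'}\ip{AG}{G'}\le6b^2\l m\Big\}\ge0.09\,(\l/5)^{2m^2}.
$$
Apply Proposition \ref{chaos} with $m/2$ columns, $S=12b^2\l$ and
$d=\lceil Cm\log(2/\l)\rceil$. It gives
$N(K',C\l B_1)\le(2/\l)^{Cnm}$. Choose $c_1$ so that $C\l\le t/4$. Then
\eqref{reduction} contradicts \eqref{large} for large $C_0$, and the
claim is proved.

By Corollary \ref{criterion}, the subspace $UF$ is $k$-dimensional and
$ct$-shattered with probability at least $0.88$. If $\rho=I/n$, then
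$\rho_0=\rho$ and $UF$ is uniformly distributed. This proves the second
assertion of the theorem.

For general $\rho$, we conclude that \eqref{large} fails for
$k=\vc(K,ct)+1$. This gives \eqref{entropy} if $\vc(K,ct)\ge1$. If
$\vc(K,ct)=0$, then for every unit vector $x$ the values $x^*Ax$,
$A\in K$, differ by less than $ct$. So $K$ has diameter at most
$ct\le t$ in the operator norm, and one ball covers it.
\end{proof}

\noindent{\bf Remarks.} 1. Let $\mathcal V_k$ be the space of Hermitian
matrices whose compression to a fixed subspace $E_0$ of codimension $k$
is zero. Its dimension is $2nk-k^2\ge nk$. Let
$K=\mathcal V_k\cap B_\infty$. Every subspace of dimension $k+1$ meets
$E_0$ nontrivially, so $\vc(K,t)\le k$ for all $t>0$. On the other hand,
comparison of volumes gives
$N(K,t,L_1(I/n))\ge(2nt)^{-nk}\ge t^{-nk/2}$ for $t\le(2n)^{-2}$. Thus
the exponent in \eqref{entropy} has the right order.

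2. On $K-K$ we have $\|X\|_2^2\le2\|X\|_1$. So Theorem \ref{main} also
gives
$$
N(K,t\sqrt nB_2)\le(2/t)^{Cn\cdot\vc(K,\,ct^2)},
$$
with the corresponding statement for random subspaces. For random
subspaces the scale $t^2$ cannot be improved. Indeed, let $K$ consist of
all contractions supported by a fixed subspace of dimension $\alpha n$,
with $n$ large. The logarithm of its covering number at $t=c\sqrt\alpha$
is of order $\alpha^2n^2$, while its compression to a random line has
length about $2\alpha$. We do not know whether a carefully chosen
subspace achieves the scale $ct$. Nor do we know a version of Theorem
\ref{main} for nonconvex sets that avoids passing to the convex hull.

\section{Applications: Elton's Theorem and Operator Systems}\label{s:appl}

Theorem \ref{elton} also follows from Corollary \ref{criterion}. We
verify thickness directly, since the net used above would cost a
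logarithmic factor. The first step reduces the problem to matrices of
small Hilbert--Schmidt norm.

\begin{lemma}\label{dichotomy}
Let $K\subset B_\infty$ be a symmetric compact convex subset of $\HH_n$
with $w(K)\ge\kappa\sqrt n$, $\kappa>0$. Put
$K_1=K\cap\sqrt\kappa B_2$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] $w(K_1)\ge\kappa\sqrt n/4$;
\item[(b)] $K_1$ has a subset of at least $e^{c\kappa^2}$ points that is
$\frac14\sqrt\kappa$-separated in the Hilbert--Schmidt norm.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M$ be the largest cardinality of a $\frac14\sqrt\kappa$-separated
subset of $K_1$, and let $\omega(r)=\sup_{A\in K}w(K\cap(A+rB_2))$.

If $r\ge2\sqrt\kappa$, the map $X\mapsto\frac{\sqrt\kappa}r(X-A)$ sends
$K\cap(A+rB_2)$ into $K_1$. So $K\cap(A+rB_2)$ contains an $r/4$-net of
at most $M$ points. By concentration,
$$
\omega(r)\le\omega(r/4)+Cr\sqrt{\log M}.
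$$
If $r<2\sqrt\kappa$, then $K\cap(A+rB_2)\subset A+2K_1$, so
$\omega(r)\le2w(K_1)$. Iterating from $r=\sqrt n$, we get
$w(K)\le2w(K_1)+C\sqrt{n\log M}$.
\end{proof}

In either case, a Gaussian compression of $K$ contains a matrix that is
well aligned with a multiple of the identity. Note that $\kappa\le n$,
because $\E\|Y\|_1\le n^{3/2}$.

\begin{lemma}\label{aligned}
There are absolute constants $c_2,\kappa_0>0$ with the following
property. Let $K$ be as in Lemma \ref{dichotomy}, with
$\kappa\ge\kappa_0$. Let $m=\lfloor c_2\kappa\rfloor$, and let $G_1,G_2$
be independent Gaussian $n\times m$ matrices. Then with probability at
least $0.99$, some $Z\in G_1^*KG_2$ satisfies
$$
|\tr Z|\ge c\kappa m\quad\text{and}\quad|\tr Z|\ge c\sqrt m\,\|Z\|_2.
$$
\end{lemma}

\begin{proof}
Call an event {\em likely} if its probability is at least $0.999$ once
$\kappa_0$ is large. Each case uses fewer than ten such events.

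{\em Case} (a). Let $\Gamma$ be a Gaussian $n\times n$ matrix
independent of $G_2$. Let $A\in K_1$ maximize $\ip A\Gamma$, and put
$M=\Gamma^*A$. The maximum has mean $w(K_1)$ and variance at most
$\kappa$, and $\E\|\Gamma\|_\infty\le C\sqrt n$. So it is likely that
$$
|\tr M|\ge\kappa\sqrt n/8\quad\text{and}\quad\|M\|_2\le C\sqrt{n\kappa}.
$$
Put $R=(G_2^*G_2)^{-1/2}$. Since $G_2R$ is an isometry independent of
$\Gamma$, the matrix $\Gamma G_2R$ is Gaussian and independent of $G_2$.
We may therefore take it as $G_1$. Then
$$
Z=G_1^*AG_2=R\,G_2^*MG_2.
$$
Conditionally on $\Gamma$, a computation of second moments gives
$$
\E\|G_2^*MG_2-2(\tr M)I\|_2^2=4m^2\|M\|_2^2.
$$
So it is likely that the norm on the left is at most $Cm\|M\|_2$. By the
standard bounds on the singular values of a Gaussian matrix \cite{V}, it
is also likely that $\|\sqrt{2n}R-I\|_\infty\le C\sqrt{m/n}$.

Let $\tau=\sqrt{2/n}\,\tr M$. On these events $|\tau|\ge\kappa/8$, and
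since $\kappa\le n$,
$$
\|Z-\tau I\|_2\le Cm\sqrt\kappa+C\sqrt{m/n}\,|\tau|\sqrt m
\le C\sqrt{m/\kappa}\,|\tau|\sqrt m.
$$
For small $c_2$ this is at most $\frac12|\tau|\sqrt m$. Then
$|\tr Z|\ge\frac12|\tau|m$ and $\|Z\|_2\le\frac32|\tau|\sqrt m$, as
required.

{\em Case} (b). Take a $\frac14\sqrt\kappa$-separated set
$\PP\subset K_1$ of cardinality $\lceil e^{c_3\kappa m}\rceil$, where
$c_3$ is a small absolute constant. For distinct $A,A'\in\PP$, the
function $\|(A-A')G_2\|_2$ is $2$-Lipschitz and has mean at least
$c\sqrt{\kappa m}$. It falls below half of its mean with probability at
most $e^{-c\kappa m}$. For small $c_3$ it is thus likely that the points
$AG_2$, $A\in\PP$, are distinct and $c\sqrt{\kappa m}$-separated. By
Chevet's and Markov's inequalities, it is also likely that at least half
of them satisfy $\|AG_2\|_\infty\le C\sqrt\kappa$. Fix such a $G_2$, and
let $T$ be the set of the points that satisfy this bound.

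By Sudakov's inequality, $h_T(G_1)$ has mean at least $c\kappa m$. Its
variance is at most $\max_{X\in T}\|X\|_2^2\le C\kappa m$. So it is
likely that $h_T(G_1)\ge c\kappa m$. For each $X\in T$, the function
$\|G_1^*X\|_2$ is $C\sqrt\kappa$-Lipschitz and has mean at most
$Cm\sqrt\kappa$. By concentration,
$$
\E\max_{X\in T}\|G_1^*X\|_2\le Cm\sqrt\kappa+C\sqrt{\kappa\log|T|}
\le C\kappa\sqrt m.
$$
So it is likely that this maximum is at most $C\kappa\sqrt m$. We take
$Z=G_1^*X$, where $X\in T$ maximizes $\ip X{G_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{elton}]
The seminorm is the support function of a symmetric compact convex set
$K\subset B_\infty$, and $w(K)\ge\kappa\sqrt n$ for $\kappa=\delta n$.
Since $1\le k\le c\kappa$, we may assume that $\kappa\ge\kappa_0$. Let
$m,G_1,G_2$ be as in Lemma \ref{aligned}, and let $L=G_1^*(K-K)G_2$. For
a unitary matrix $O$ put
$$
\varphi(O)=\sup_{Z\in L^\kappa}|\tr(O^*Z)|.
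$$
Multiply the matrix $Z$ from Lemma \ref{aligned} by
$\min(1,\kappa\sqrt m/\|Z\|_2)$. This shows that
$\varphi(I)\ge c\kappa m$ with probability at least $0.99$. Since $G_1O$
has the same law as $G_1$, the same holds for $\varphi(O)$ with any
fixed $O$.

By Fubini's theorem and Markov's inequality, with probability at least
$0.98$ we have $\varphi(O)\ge c\kappa m$ on a set of Haar measure at
least $1/2$. Since $\varphi(O)\le h_{L^\kappa}(O)+h_{L^\kappa}(iO)$, the
set $L$ is then $(c/4,\kappa)$-thick. Also, $U=(G_1\ G_2)$ satisfies
$\|U\|_\infty\le C\sqrt n$ with probability at least $0.99$.

By Corollary \ref{criterion}, the uniformly distributed subspace $E=UF$
is $c\kappa/n$-shattered with probability at least $0.96$. As $K$ is
symmetric and convex, this gives $K_E\supset c\delta B_\infty$. Passing
to support functions completes the proof.
\end{proof}

As a first consequence, we obtain the full compressions of Weaver's
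problem together with a bound on the norms.

\begin{corollary}\label{lifting}
Let $\mathcal V$ be a linear subspace of $\HH_n$ of dimension
$\delta n^2$, and let $E$ be a random subspace of $\C^n$ of dimension
$k\le c\delta n$. With probability at least $3/4$, every Hermitian
contraction on $E$ is the compression of some $A\in\mathcal V$ with
$\|A\|_\infty\le C/\delta$.
\end{corollary}

\begin{proof}
Let $K=\mathcal V\cap B_\infty$, and let $Y'$ be the orthogonal
projection of $Y$ onto $\mathcal V$. By Jensen's inequality,
$\E\|Y'\|_\infty\le\E\|Y\|_\infty\le C\sqrt n$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{section}
w(K)\ge\E\frac{\|Y'\|_2^2}{\|Y'\|_\infty}
\ge\frac{(\E\|Y'\|_2)^2}{\E\|Y'\|_\infty}\ge c\delta n^{3/2}.
\end{equation}
Theorem \ref{elton} for the seminorm $h_K$ gives
$K_E\supset c\delta B_\infty$.
\end{proof}

\noindent{\bf Remark.} Neither estimate in Theorem \ref{elton} can be
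improved. For the constant, consider the norm $\delta\|\cdot\|_1$. For
the dimension, consider the support function of
$\mathcal V_k\cap B_\infty$, where $\mathcal V_k$ is the space from
Remark 1 of Section \ref{s:proof}. By \eqref{section}, it satisfies the
hypothesis with $\delta=ck/n$. Yet every subspace of dimension $k+1$
contains a unit vector $x\in E_0$, and the seminorm vanishes on $xx^*$.

\medskip

Our last application concerns quantum measurements. Let
$\C^n=\C^d\otimes\C^d$, and let $A^{\rm pt}$ be the transpose of $A$ in
the first factor. The norm
$$
\|X\|_{\rm PPT}=\sup\{\ip AX:\ A\in B_\infty,\ A^{\rm pt}\in B_\infty\},
$$
evaluated on the difference of two states, tells how well they can be
distinguished by measurements with positive partial transpose. It can be
smaller than the trace norm by a factor of order $d$, an effect known as
data hiding. Aubrun and Lancien \cite{AL} showed that the two norms are
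comparable for a typical pair of states. Theorem \ref{elton} gives this
simultaneously for all pairs on a subspace of proportional dimension.

\begin{corollary}
Let $E$ be a random subspace of $\C^d\otimes\C^d$ of dimension
$k\le cd^2$. With probability at least $3/4$, all density matrices
$\rho,\rho'$ supported by $E$ satisfy
$\|\rho-\rho'\|_{\rm PPT}\ge c\|\rho-\rho'\|_1$.
\end{corollary}

\begin{proof}
The partial transpose is an isometry of $(\HH_n,\|\cdot\|_2)$, so
$Y^{\rm pt}$ has the same law as $Y$. Test the supremum on
$A=Y/(\|Y\|_\infty+\|Y^{\rm pt}\|_\infty)$. As in \eqref{section}, we
get $\E\|Y\|_{\rm PPT}\ge cn^{3/2}$, and Theorem \ref{elton} applies
with $\delta=c$.
\end{proof}

\end{document}
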